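# The branch-and-cut complexity of disaggregation relaxations for MIQCQP problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
Binary disaggregation relaxes a mixed-integer quadratically constrained quadratic programming (MIQCQP) problem into a mixed-integer linear program whose size is logarithmic in the accuracy of each product. Methods such as the *p*-Lagrangian decomposition then rely on branch-and-cut to bound this program. We show that the effort required can be exponential in the number of digits. We allow arbitrary disjunctions on the integer variables, charging each cut for the number of terms in its disjunction. Under the reformulated normalised multiparametric disaggregation technique (RNMDT), certifying the maximum of $-(y_1-y_2)^2$ over the unit square within $\varepsilon$ takes a proof of size $\Omega(\varepsilon^{-1/50})$. This yields systems with $N$ binary variables and $O(N)$ nonzero coefficients that need size $2^{\Omega(N)}$, to our knowledge the first such bound for split cuts. For one problem in eight variables, a bound of $\Omega(\varepsilon^{-1/62})$ holds for every disaggregation of the products occurring in it, whatever the encoding, when the objective bound is used only for pruning. We also determine which fixed box-constrained quadratic programs have RNMDT proofs of size polynomial in the number of digits. Finally, disaggregating all products in both orders gives such proofs for every fixed rational problem with linear constraints.

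**Keywords** Branch-and-cut · Split cuts · Multiparametric disaggregation · Lagrangian decomposition · Proof complexity

## 1 Introduction

We study the effort that a mixed-integer linear programming (MILP) solver must spend on discretisation-based relaxations of MIQCQP problems. After rescaling the continuous variables, such a problem reads

$$
\begin{aligned}
\max.\quad & f(x,y)=y^\top Q^0y+L^0(x,y)\\
\text{s.t.:}\quad & y^\top Q^ry+L^r(x,y)\le 0,\quad \forall r\in R\\
& y\in[0,1]^n,\quad x\in\mathcal X,
\end{aligned}\tag{1}
$$

where the matrices $Q^r$ are symmetric, the functions $L^r$ are affine, and $\mathcal X$ is the set of integer points of a box. We assume that (1) is feasible and denote its optimal value by $f^*$.

Problems of this form are the scenario subproblems in the Lagrangian decomposition of two-stage stochastic programs. A Lagrangian bound is valid only if every subproblem is bounded globally. Andrade et al. [1] ensure this by replacing each subproblem with its RNMDT relaxation [2], a refinement of the technique of Castro [9]. One factor of each product is written with $|p|$ binary digits, where $p<0$, and the error in each product is at most $2^p$. The resulting *p*-Lagrangian relaxation has since been embedded in a branch-and-bound method [7].

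The approach rests on two facts: the relaxation has only $O(|p|)$ variables and constraints, and it can be handed to a branch-and-cut solver. This leaves open whether the solver's effort can be polynomial in $|p|$. Branching alone suffers from the cluster effect [17], so the question concerns the power of cutting planes.

Few lower bounds are available for that setting. For branching on general disjunctions without cuts, exponential bounds on compact mixed-integer formulations were obtained by Dadush and Tiwari [11] and Dey and Shah [15]. With cuts, Pudlák [22] treated Chvátal–Gomory cuts, and Dash treated lift-and-project cuts [12] and split cuts [13]. These results, like that of Gläser and Pfetsch [19] on general branching, use monotone interpolation and give bounds of the form $2^{N^c}$ with $c<1$ for combinatorial instances. In the opposite direction, Beame and Liew [6] and Liew et al. [21] found short proofs of quadratic identities for integer multipliers. Their multipliers contain all products of two digits, which disaggregation avoids.

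This paper presents four results.

1. If (1) has a segment of optimal solutions satisfying an explicit skewness condition, then certifying $f^*$ within $\varepsilon$ from RNMDT takes size $\Omega(\varepsilon^{-1/50})$ at any precision (Theorem 7). A two-variable instance gives a lower bound of $2^{\Omega(N)}$ for mixed-binary systems with $O(N)$ nonzero coefficients (Corollary 8).
2. For a fixed problem in eight variables, size $\Omega(\varepsilon^{-1/62})$ is needed for every encoding, whether one or both factors of each product are discretised (Theorem 9). Here only the products occurring in the problem are disaggregated, and the objective bound is used only for pruning.
3. A fixed box-constrained quadratic program has RNMDT proofs of accuracy $O(2^p)$ and size polynomial in $|p|$ if and only if every variable that appears squared takes finitely many values on the optimal set (Theorem 11).
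4. If all $n^2$ ordered products are disaggregated and weighted symmetrically, every fixed rational problem with linear constraints has such proofs (Theorem 15).

Size counts leaves and terms of disjunctions, and ignores the length of coefficients. Constants may depend on the problem. The hard instances are themselves trivial, and linearly constrained problems of fixed dimension are solvable in polynomial time even in the two-stage setting [14]. The difficulty is therefore created by the relaxation.

Section 2 defines the relaxations and the proof system. Section 3 develops the lower-bounding technique, which Sect. 4 applies. Section 5 constructs short proofs, and Sect. 6 concludes.

## 2 Background

### 2.1 Disaggregation relaxations

Write $[m]=\{1,\dots,m\}$. An *encoding* of $y_j$ consists of a polytope $\Pi_j$, a set of coordinates declared integer, and a vector $c_j$. Every $y_j\in[0,1]$ must equal $c_j^\top\varphi_j$ for some $\varphi_j\in\Pi_j$ that meets the integrality requirements. We fix one such $\varphi_j$ for each value.

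**Definition 1** Let $T$ be a set of ordered pairs of indices, and let $U^r$ be matrices supported on $T$ with $U^r+(U^r)^\top=2Q^r$. The associated *disaggregation* of (1) is the MILP obtained by replacing $y^\top Q^ry$ with $\sum U^r_{ij}w_{ij}$, for $r\in R\cup\{0\}$, and adding the linear constraints

$$
y_j=c_j^\top\varphi_j,\quad w_{ij}=c_j^\top\psi_{ij},\quad \psi_{ij}\in y_i\Pi_j,\quad \varphi_j-\psi_{ij}\in(1-y_i)\Pi_j,\qquad\forall(i,j)\in T. \tag{2}
$$

It is *termwise* if, for each $(i,j)\in T$, some $Q^r_{ij}$ is nonzero.

Every feasible point of (1) has a *lift*, given by $\psi_{ij}=y_i\varphi_j$, that is feasible for the MILP and has the same objective value.

The *binary encoding* with precision $p_j<0$ is

$$
y_j=\sum_{k=1}^{|p_j|}2^{-k}z_{jk}+\Delta y_j,\qquad \varphi_j=(z_j,\Delta y_j)\in\Pi_j=[0,1]^{|p_j|}\times[0,2^{p_j}],
$$

with integer digits $z_{jk}$, taken in lifts from the usual binary expansion. Writing $\psi_{ij}=(\hat y_{ij},\Delta w_{ij})$, the constraints (2) become McCormick inequalities. They force $\hat y_{ijk}=y_iz_{jk}$ whenever $z_{jk}$ is binary, so feasible solutions satisfy $|w_{ij}-y_iy_j|\le2^{p_j}$.

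RNMDT [1, Sect. 3] is the termwise disaggregation with binary encodings, pairs $i\le j$, and upper triangular $U^r$. Thus $U^r_{ii}=Q^r_{ii}$ and $U^r_{ij}=2Q^r_{ij}$ for $i<j$. Individual precisions $p_j$ cover the dynamic-precision scheme of [1, 2], and we write $\mathrm{RNMDT}_p$ when all $p_j=p$. Definition 1 also includes decimal expansions [9] and convex hull formulations of piecewise McCormick relaxations with any labelling of the pieces. It permits averaging both orders of a product, which is the idea behind the doubly discretised technique of Beach et al. [5].

All fractional points used below come from the following observation.

**Lemma 2** *Let $v,v'$ be lifts of feasible points $(x,y),(x',y')$. For $(i,j)\in T$, let $\tau_{ij}$ satisfy $y_i+\tau_{ij},\,y_i'-\tau_{ij}\in[0,1]$. Modify $(v+v')/2$ by adding $\tau_{ij}(\varphi_j-\varphi_j')/2$ to $\psi_{ij}$ and $\tau_{ij}(y_j-y_j')/2$ to $w_{ij}$. The resulting point satisfies (2).*

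**Proof** The equations are clearly preserved. The two inclusions are convex conditions on $(y_i,\varphi_j,\psi_{ij})$. They hold at $(y_i+\tau_{ij},\varphi_j,(y_i+\tau_{ij})\varphi_j)$ and at $(y_i'-\tau_{ij},\varphi_j',(y_i'-\tau_{ij})\varphi_j')$, hence at the average. □

### 2.2 Branch-and-cut proofs

Our model is a variant of that of Basu et al. [4]. A *disjunction* is a finite list of polyhedra, called *terms*, that constrain only the integer variables and together contain every feasible solution of the MILP. A *split* [10] is a disjunction $s\le0$ or $s\ge1$, where $s$ is an affine function of the integer variables with integer coefficients.

**Definition 3** A *proof of the bound $\beta$* is a finite rooted tree with a polyhedron $\mathcal P$ at each node, starting with the linear relaxation at the root. Each internal node has a disjunction $D_1,\dots,D_k$ and is of one of two kinds.

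1. A *branching node* has the children $\mathcal P\cap D_1,\dots,\mathcal P\cap D_k$.
2. A *cutting node* has one child, obtained by adding a linear inequality valid for every $\mathcal P\cap D_i$.

On each leaf, the objective must be smaller than $\beta$. The *size* is the number of leaves plus the total number of terms at cutting nodes. A *split proof* uses only splits. In a proof *with cutoff*, the inequality "objective $\ge\beta$" is added at the root.

Cuts may involve the continuous variables and build on earlier cuts. Gomory mixed-integer, mixed-integer rounding and lift-and-project cuts each cost two. Any valid inequality in the integer variables alone costs one. Cutoff can only shorten proofs. The model does not allow new variables, and it gives no free access to cuts derived from the nonlinear equations $w_{ij}=y_iy_j$.

### 2.3 Motivating example

Consider the problem

$$
\max.\ \{-(y_1-y_2)^2 : y\in[0,1]^2\}, \tag{3}
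$$

whose RNMDT objective is $-w_{11}+2w_{12}-w_{22}$. Apply Lemma 2 to the optimal points $(s,s)$ and $(s',s')$, with $\tau_{11}=\tau_{22}=s'-s$ and $\tau_{12}=0$. The resulting point has objective value $(s-s')^2$, and its digits are the averages of those of the two lifts. A proof of the bound $\varepsilon$ without cuts must therefore send the points $s=0,\sqrt\varepsilon,2\sqrt\varepsilon,\dots$ to different leaves. Hence it has more than $\varepsilon^{-1/2}$ leaves. This is the midpoint argument of [15].

The argument says nothing about cuts, since one valid inequality can remove all these points. Nor can a rank argument give an exponential bound, because convexifying over the $2|p|$ digits in turn yields the mixed-integer hull [3]. We return to (3) in Sect. 4.2.

## 3 Bounding the effect of a cut

We will maintain a large set of feasible points whose perturbed midpoints survive in the current polyhedron, and show that each cut forces us to discard few of them. This accounting follows the spirit of bottleneck counting [20] and of the error sets in [18]. A cut cannot remove such a midpoint when both endpoints lie in the same term. The two lemmas of this section extend that protection to endpoints in different terms.

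Call $h:[m]^2\to\mathbb R$ *ruled* if it is given in the form

$$
h(X,Y)=A(X)\,Y+B(Y)\,X+C(X)+D(Y) \tag{4}
$$

with arbitrary functions $A,B,C,D$. A *line* is a set $[m]\times\{Y\}$, and a *pair* consists of two distinct points of one line. For $q=\{(X,Y),(X',Y)\}$, let $\bar h(q)$ be the average of $h$ on $q$, and let

$$
t(q)=\frac{A(X)-A(X')}{X-X'}.
$$

Throughout, $K=100m^2$.

**Lemma 4** *Let $m$ exceed an absolute constant and let $h$ be ruled. There is a set $Z\subseteq[m]^2$ with $|Z|\le2m^{11/6}$ such that any two pairs $q,q'$ that lie on the same line and avoid $Z$ satisfy*

$$
|t(q)-t(q')|\le K\max_{q\cup q'}|h|. \tag{5}
$$

**Proof** We repeatedly use the following fact. If an affine function has modulus at most $\theta$ at two points of $[m]$, then its slope has modulus at most $2\theta$, and the function has modulus at most $2m\theta$ on $[1,m]$.

For each $X$, let $N(X)$ consist of the $\lceil m^{5/6}\rceil$ values of $Y$ with smallest $|h(X,Y)|$. Let $Z_1=\{(X,Y):Y\in N(X)\}$. A random two-element subset of $[m]$ lies in $N(X)$ with probability at least $m^{-1/3}/2$. By independent sampling and a union bound, there is a family $\mathcal J$ of at most $m^{2/5}$ two-element sets such that each $N(X)$ contains some $J(X)\in\mathcal J$.

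For $J\in\mathcal J$, let $G_J(\xi,\eta)$ be the function, affine in each argument, with $G_J(\xi,Y)=-B(Y)\xi-D(Y)$ for both $Y\in J$. Its coefficient of $\eta$ is an affine function $a_J(\xi)$. Put

$$
u_{J,Y}(\xi)=G_J(\xi,Y)+B(Y)\xi+D(Y),\qquad \mu(J,Y)=\max_{1\le\xi\le m}|u_{J,Y}(\xi)|.
$$

Let $(X,Y)\notin Z_1$ and $J=J(X)$. The affine function $\eta\mapsto A(X)\eta+C(X)-G_J(X,\eta)$ equals $h(X,\eta)$ for $\eta\in J$, where its modulus is at most $|h(X,Y)|$. Its value at $Y$ is $h(X,Y)-u_{J,Y}(X)$. Consequently,

$$
|A(X)-a_J(X)|\le2|h(X,Y)|,\qquad |u_{J,Y}(X)|\le3m|h(X,Y)|. \tag{6}
$$

For each $J$ and $Y$, place in $Z_2$ one point of smallest $|h|$ among the points $(X,Y)\notin Z_1$ with $J(X)=J$, if there are any. For a point outside $Z_1\cup Z_2$, the second bound in (6) then holds at two arguments of $u_{J,Y}$, so

$$
\mu(J(X),Y)\le6m^2|h(X,Y)|. \tag{7}
$$

Finally, for all distinct $J,J'\in\mathcal J$, choose $Y_{J,J'}\in[m]$ minimising $\max\{\mu(J,\cdot),\mu(J',\cdot)\}$, and place its whole line in $Z_3$. The set $Z=Z_1\cup Z_2\cup Z_3$ has at most $m(\lceil m^{5/6}\rceil+m^{2/5}+m^{4/5})\le2m^{11/6}$ points.

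Let $q,q'$ lie on line $Y$ and avoid $Z$, and put $\theta=\max_{q\cup q'}|h|$. Suppose that two of their points have sets $J\ne J'$. Then $Y\ne Y_{J,J'}$. By (7), $|G_J(\xi,\eta)-G_{J'}(\xi,\eta)|\le12m^2\theta$ for $\xi\in[1,m]$ and $\eta\in\{Y,Y_{J,J'}\}$. Hence $|a_J-a_{J'}|\le24m^2\theta$ on $[1,m]$.

Together with (6), this shows that $A$ is within $25m^2\theta$ of a single affine function at all points of $q\cup q'$. Both $t(q)$ and $t(q')$ are within $50m^2\theta$ of its slope. □

The next lemma loses only an additive term in the parameter $\lambda$. This matters, because losing a constant factor per cut would give only a logarithmic lower bound.

**Lemma 5** *Let $E$ be a finite set partitioned into classes, let $h:E\to\mathbb R$, and let $t$ be a function on the two-element subsets of $E$ satisfying (5) with some constant $K_0$ in place of $K$. Let $\lambda\ge2K_0$, and suppose that*

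$$
(\lambda\pm K_0)\,\bar h(q)+t(q)\ge0
$$

*for both signs and every $q$ within a class. Delete from each class its two points of smallest $h$, or all its points if it has fewer than two. Then $\lambda\bar h(q)+t(q)\ge0$ for every pair $q$ of remaining points.*

**Proof** Let $h_3\le h_4$ be the values on $q$. Let $q_0$ be the pair deleted from the class of the point with value $h_3$. Its values satisfy $h_1\le h_2\le h_3$. Put $u=\bar h(q)$ and $u_0=\bar h(q_0)$. Since $h_4-h_1\le2(u-u_0)$, all four values have modulus at most $|u_0|+2(u-u_0)$. Therefore

$$
\lambda u+t(q)\ge(\lambda-2K_0)(u-u_0)+\big(\lambda u_0-K_0|u_0|+t(q_0)\big)\ge0.\qquad\square
$$

## 4 Exponential lower bounds

### 4.1 Problems with a skew ridge

**Definition 6** A *ridge* of (1) consists of an optimal solution $(x^*,y^*)$, directions $d,e\in\mathbb R^n$, and constants $\alpha>0$, $\kappa\ge0$ with two properties:

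1. For $|\xi|\le\alpha$ and $0\le\eta\le\alpha$, the point $(x^*,y^*+\xi d+\eta e)$ is feasible and has value $f^*-\kappa\eta^2$.
2. The numbers $y_j^*$ and $d_j$ are rational whenever $d_je_j\ne0$.

The ridge is *skew* if $e^\top U^0d\ne0$, while $e^\top U^rd=0$ for every constraint $r$ active at $(x^*,y^*)$.

The last requirement is automatic for linear constraints. On any ridge, $e^\top U^0d+d^\top U^0e=0$. Skewness means that this cancellation depends on the identity $\xi\eta=\eta\xi$, with a different factor discretised on each side.

**Theorem 7** *Consider a disaggregation with binary encodings, such as RNMDT, for which (1) has a skew ridge. There is a constant $c>0$, independent of the precisions $p_j$, such that for all $\varepsilon>0$ every proof of a bound $\beta\le f^*+\varepsilon$, even with cutoff, has size at least $c\,\varepsilon^{-1/50}$.*

**Proof** Rescale $d$, changing its sign if necessary and adjusting $\alpha$, so that $\omega=e^\top U^0d>0$ and $d_j$ is an integer whenever $d_je_j\ne0$. Decrease $\alpha$ so that the inactive constraints have positive slack on the whole ridge. Fix $\gamma>0$ with $\kappa\gamma<\alpha\omega/6$. For a large integer $m$, set

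$$
\Lambda=m^{1/6}K,\qquad \delta=\frac{\gamma}{m^3\Lambda},\qquad \sigma=2^{-l}\in\Big(\frac{\alpha}{2m},\frac\alpha m\Big],\quad l\in\mathbb N.
$$

For $(X,Y)\in[m]^2$, let $v(X,Y)$ be the lift of $(x^*,\,y^*+\sigma Xd+\delta Ye)$.

*Step 1: the lift is ruled.* We claim that $\varphi_j=\varphi_j^1(X)+\varphi_j^2(Y)$ for suitable functions $\varphi_j^1,\varphi_j^2$. This is clear if $d_je_j=0$. Otherwise $0<y_j<1$, and

$$
2^ly_j=Xd_j+(2^ly_j^*+2^l\delta Ye_j).
$$

The number $2^ly_j^*$ has bounded denominator, whereas $2^l\delta Ye_j$ has constant sign and tends to zero uniformly as $m$ grows. For large $m$, the integer part of the bracket is thus independent of $Y$. The first $l$ digits of $y_j$ then depend only on $X$, and the later digits only on $Y$. The remainder $\Delta y_j$ is a linear combination of $y_j$ and its digits, which proves the claim.

It follows that $v$ has the form (4) with vector-valued functions. The vector $\mathbf A(X)$ has entries $\delta e_i\varphi_j^1(X)$ in $\psi_{ij}$, entries $\delta\sigma e_id_jX$ in $w_{ij}$, and zeros elsewhere. For a pair $q=\{(X,Y),(X',Y)\}$, define the *test point*

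$$
v(q,\lambda)=\frac{v(X,Y)+v(X',Y)}2+\frac1\lambda\,\frac{\mathbf A(X)-\mathbf A(X')}{X-X'}.
$$

Its integer coordinates are the averages of those of the two lifts. For any affine function $g$ of the MILP variables, $h=g\circ v$ is ruled and

$$
\lambda\,g(v(q,\lambda))=\lambda\bar h(q)+t(q). \tag{8}
$$

*Step 2: the test points lie in the root polyhedron.* Let $\lambda\in[\Lambda,3\Lambda]$. The test point arises from Lemma 2 with $\tau_{ij}=2\delta e_i/(\lambda(X-X'))$. This corresponds to shifting $Y$ by at most one, which stays on the ridge, so (2) holds.

Relative to the midpoint, the left-hand side of constraint $r$ changes by $\sigma\delta\,e^\top U^rd/\lambda$. This is zero for the active constraints and, for large $m$, smaller than the slack of the others. The objective value is at least

$$
f^*-\kappa\delta^2m^2+\frac{\sigma\delta\omega}{3\Lambda}\ \ge\ f^*+\frac{\gamma(\alpha\omega/6-\kappa\gamma)}{m^4\Lambda^2}\ =\ f^*+\gamma'm^{-25/3}
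$$

for a constant $\gamma'>0$. It suffices to treat small $\varepsilon$. Taking $m=\lfloor(\gamma'/\varepsilon)^{3/25}\rfloor$, all test points have objective value at least $\beta$.

*Step 3: following the proof.* Suppose that a proof has size less than $m^{1/6}/3$. We assign to each node a set $E\subseteq[m]^2$ such that, if $i$ cuts have been added on the path to the node, then

$$
v(q,\lambda)\in\mathcal P\quad\text{for all pairs }q\subseteq E\text{ and all }\lambda\in[\Lambda+iK,\,3\Lambda-iK]. \tag{9}
$$

This interval always contains $2\Lambda$. At the root, take $E=[m]^2$.

At an internal node, partition $E$ into classes by assigning each point to one term containing its lift. Terms are convex and constrain only integer variables. The test points of a pair within a class therefore lie in the corresponding term. At a branching node, we pass each class to its child, which preserves (9).

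Consider a cutting node with $k$ terms and cut $g\ge0$, and let $h=g\circ v$. By (8), every pair within a class satisfies $\lambda\bar h(q)+t(q)\ge0$ on the interval in (9). Delete from $E$ the set $Z$ of Lemma 4, and then apply Lemma 5 on each line. The deleted points do not depend on $\lambda$. All remaining pairs satisfy the inequality on the interval shortened by $K$ at both ends. Thus (9) holds at the child, at the cost of at most $2m^{11/6}+2km\le3km^{11/6}$ points.

A leaf contains no test point, so its set has at most one point on each line. Every grid point is either deleted or reaches a leaf. Hence $m^2\le3m^{11/6}\cdot\text{size}$, a contradiction. The size is therefore at least $m^{1/6}/3=\Omega(\varepsilon^{-1/50})$. □

A Lagrangian bound is a sum of scenario bounds, none of which can fall below its true value. Evaluating the dual function within $\varepsilon$ by the method of [1] thus incurs this cost as soon as one scenario subproblem has a skew ridge.

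### 4.2 Motivating example: part 2

Problem (3) has the ridge $y^*=(\frac12,\frac12)$, $d=(1,1)$, $e=(0,1)$. For RNMDT, $e^\top U^0d=-1$, so Theorem 7 applies. Exact degeneracy is not needed. Adding $-\varepsilon(y_1-\frac12)^2$ makes the objective strictly concave and changes its value at the test points by only $O(\varepsilon)$, so the bound persists.

The example also has a consequence for mixed-integer programming in general.

**Corollary 8** *For every large even $N$, there is an infeasible system of linear inequalities in $N$ binary and $O(N)$ continuous variables, with $O(N)$ nonzero coefficients, all in $\{\pm1,\pm2\}$, that has the following property. Every branch-and-cut tree whose disjunctions cover $\{0,1\}^N$ and whose leaves are empty has size $\Omega(2^{N/100})$.*

**Proof** Take $\mathrm{RNMDT}_p$ for (3) with $p=-N/2$. Its optimal value is at most $4\cdot2^p$, so requiring the objective to be at least $2^{p+3}$ makes it infeasible. Eliminate the powers of two by $O(N)$ continuous variables, defined through chains of equations such as $2s_{k-1}=z_{jk}+s_k$ and $2s_k=s_{k-1}$. The new variables are affine functions of the old ones. Substituting them turns a tree with empty leaves into a proof with cutoff, and Theorem 7 applies. □

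Complete enumeration has size $2^N$, so the bound is optimal up to the constant in the exponent.

### 4.3 Arbitrary encodings

Choosing symmetric matrices $U^r$ removes all skew ridges. With quadratic constraints, however, no termwise choice helps. Consider

$$
\begin{aligned}
\max.\quad&y_5y_7-y_6y_8\\
\text{s.t.:}\quad&y_5=y_1y_2,\quad y_6=y_2y_3,\quad y_7=y_3y_4,\quad y_8=y_4y_1,\quad y\in[0,1]^8,
\end{aligned}\tag{10}
$$

whose optimal value is zero.

**Theorem 9** *For every termwise disaggregation of (10), every proof of the bound $\varepsilon>0$ without cutoff has size $\Omega(\varepsilon^{-1/62})$, with an absolute implied constant.*

**Proof** We use three families of test points. The first two serve to establish the estimate (5) for the third, which improves the objective.

*Step 1: the test points.* We have $U^0_{75}+U^0_{57}=1$. Exchanging $(y_1,y_2,y_5,y_6)$ with $(y_3,y_4,y_7,y_8)$ preserves (10), so we may assume $U^0_{75}\ge\frac12$. Let $\sigma=1/(2m)$. For $(a,b,c,d)\in[m]^4$, let $v$ be the lift of the feasible point with $(y_1,\dots,y_4)=\sigma(a,b,c,d)$. Since the disaggregation is termwise,

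$$
\begin{aligned}
v={}&F_1(a,b)\,cd+F_2(b,c)\,da+F_3(c,d)\,ab+F_4(d,a)\,bc\\
&+G_1(a,b)+G_2(b,c)+G_3(c,d)+G_4(d,a).
\end{aligned}\tag{11}
$$

Here $F_1,\dots,F_4$ are supported on the variables $(\psi_{ij},w_{ij})$ of the pairs $(7,5)$, $(8,6)$, $(5,7)$ and $(6,8)$, respectively.

An *$a$-line* is obtained by fixing $b,c,d$, and an *$a$-pair* consists of two of its points. Define $b$-lines and $b$-pairs likewise. Consider the following difference quotients:

- $t_1(q)$, that of $F_1(a,b)d+F_4(d,a)b$ on an $a$-pair $q$;
- $t_2(q)$, that of $F_1(a,b)c+F_2(b,c)a$ on a $b$-pair $q$;
- $t_3(q)$, that of $F_1(a,b)$ on an $a$-pair $q$.

The test points of family $s$ are $\bar v(q)\pm t_s(q)/\lambda$ with $\lambda\ge2$, where $\bar v(q)$ is the midpoint. They arise from Lemma 2 by shifting $c$, $d$ or $cd$, respectively, by at most one in the relevant factors $y_i$. The products in the constraints of (10) are unaffected. All test points thus lie in the linear relaxation, and their integer coordinates are those of $\bar v(q)$.

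Set

$$
\Lambda=m^{1/6}K,\qquad M=2m\Lambda,\qquad K'=3mKM,\qquad \Lambda'=m^{1/6}K'=O(m^{19/3}).
$$

The point $\bar v(q)+t_3(q)/(2\Lambda')$ has objective value at least $\sigma^4/(4\Lambda')$. For small $\varepsilon$, we can choose $m=\Omega(\varepsilon^{-3/31})$ so that this value is at least $\varepsilon$.

*Step 2: the invariant.* Suppose that a proof has size less than $m^{1/6}/7$. We assign to each node a set $E\subseteq[m]^4$, starting with the whole grid. After $i$ cuts, $\mathcal P$ must contain the lifts of $E$ and the test points of pairs in $E$, for $\lambda\ge\Lambda+iK$ in families 1 and 2 and for $\lambda\ge\Lambda'+iK'$ in family 3. Classes and branching nodes are handled as in Theorem 7.

At a cutting node with cut $g\ge0$, the function $h=g\circ v$ is nonnegative on $E$. It has the form (11), and we keep the same letters for the scalar functions. For fixed $(b,d)$, it is ruled in $(a,c)$ with quotient $t_1$. For fixed $(a,c)$, it is ruled in $(b,d)$ with quotient $t_2$. Apply Lemma 4 in all these planes, and then Lemma 5 to $\pm t_1$ and $\pm t_2$ on all their lines. This preserves families 1 and 2. In particular, the remaining pairs satisfy

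$$
|t_1(q)|\le2\Lambda\bar h(q),\qquad |t_2(q)|\le2\Lambda\bar h(q). \tag{12}
$$

*Step 3: the third family.* Fix $(c,d)$. Use (12) to compare each remaining point with the remaining point of least $h$ on its $a$-line, and likewise on its $b$-line. After dividing by $d$ and by $c$, we obtain functions $A,B,C,D$ of one variable such that, at all remaining points,

$$
|F_1(a,b)-A(a)b-D(b)|\le Mh,\qquad |F_1(a,b)+B(b)a+C(a)|\le Mh. \tag{13}
$$

Explicitly, $A(a)=-F_4(d,a)/d$ and $B(b)=F_2(b,c)/c$. The functions $D$ and $C$ record the values at the comparison points, and are zero on lines without remaining points.

The ruled function $H(a,b)=A(a)b+B(b)a+C(a)+D(b)$ thus satisfies $|H|\le2Mh$ at the remaining points. Delete its exceptional set from Lemma 4. Let $q,q'$ be remaining pairs on one $a$-line, and put $\theta=\max_{q\cup q'}h$. The difference quotients of $A$ on $q$ and $q'$ differ by at most $2KM\theta$. By (13),

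$$
|t_3(q)-t_3(q')|\le2mKM\theta+4M\theta\le K'\theta.
$$

Lemma 5, applied to $\pm t_3$ with $K_0=K'$, now preserves family 3.

*Step 4: counting.* A cut with $k$ terms deletes at most $6m^{23/6}+6km^3\le7km^{23/6}$ points. A leaf retains at most one point on each $a$-line, hence at most $m^3$ points. Thus $m^4\le7m^{23/6}\cdot\text{size}$, a contradiction. The size is at least $m^{1/6}/7=\Omega(\varepsilon^{-1/62})$. □

## 5 Proofs of polynomial size

### 5.1 Box-constrained problems

In this subsection, (1) has no integer variables and $R=\emptyset$. Write $Q=Q^0$ and $V=\{j:Q_{jj}\ne0\}$. For $j\in V$, let $S_j$ consist of $0$, $1$ and the values of $y_j$ on the optimal set. For $j\notin V$, let $S_j=\{0,1\}$. Put $r_j=\operatorname{dist}(y_j,S_j)$.

**Lemma 10** *If all $S_j$ are finite, there is a constant $C$ such that $r_ir_j\le C(f^*-f(y))$ on $[0,1]^n$ whenever $Q_{ij}\ne0$.*

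**Proof** The function $g=f^*-f$ is nonnegative and affine in each variable outside $V$. We may therefore fix the variables outside $V\cup\{i,j\}$ at $0$ or $1$.

Suppose that $i,j\notin V$. Then $g$ is a convex combination of its four values with $y_i,y_j\in\{0,1\}$, and each weight is at least $r_ir_j$. The alternating sum of these values is $-2Q_{ij}$, so one of them is at least $|Q_{ij}|$.

Suppose that $i,j\in V$. As a function of $y_V$, $g$ has finitely many zeros. By compactness, it suffices to work near one zero $y^\circ$. A coordinate with nonzero partial derivative at $y^\circ$ is at a bound, with positive inward derivative. Resetting it to $y_k^\circ$ lowers $g$ by at least a constant times $|y_k-y_k^\circ|$. In the other coordinates, $g$ is a quadratic form in $y_V-y^\circ$. This form is positive on nonzero feasible directions because the zero is isolated. Hence $g$ is at least a positive constant times $\|y_V-y^\circ\|^2\ge r_ir_j$.

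Suppose that $i\notin V$ and $j\in V$. Then $g\ge r_i(g_0+g_1)$, where $g_0,g_1$ are the restrictions to $y_i=0,1$. A zero $y^\circ$ of $g_0+g_1$ minimises both functions, whose derivatives in $y_j$ differ by $2|Q_{ij}|$. Thus $y_j^\circ$ is at a bound, and the inward derivative of $g_0+g_1$ is positive. It follows that $g_0+g_1$ is at least a positive constant times $r_j$ near each zero, and hence everywhere. □

**Theorem 11** *For a fixed box-constrained quadratic program, the following alternatives hold.*

1. *If all $S_j$ are finite, then $\mathrm{RNMDT}_p$ has a split proof of a bound $f^*+O(2^p)$ of size $O(|p|^{n+1})$.*
2. *Otherwise, every proof of a bound $f^*+O(2^p)$ has size $2^{\Omega(|p|)}$, even with cutoff.*

**Proof** For the first case, fix a small $\theta\in(0,1]$. Fixing the leading digits of $y_j$ confines it to a dyadic interval $I_j$. For each discretised variable in turn, branch on the next digit until $|I_j|=2^p$ or $|I_j|\le\theta\operatorname{dist}(I_j,S_j)$. A bounded number of intervals of each length are bisected, so we obtain $O(|p|^n)$ nodes. On each of them, $|I_j|\le\theta r_j+2^p$.

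Let $(i,j)\in T$, and let $z_{jk}$ be an unfixed digit. If $y_i$ is discretised, add the split cuts $(\min I_i)z_{jk}\le\hat y_{ijk}\le(\max I_i)z_{jk}$. They give $|\hat y_{ijk}-y_iz_{jk}|\le r_i+2^p$. If $y_i$ is not discretised, then $i\notin V$ and $r_i=\min\{y_i,1-y_i\}$, so (2) already implies this bound. Summing over the unfixed digits,

$$
|w_{ij}-y_iy_j|\le(r_i+2^p)|I_j|+2^p\le\theta r_ir_j+4\cdot2^p.
$$

By Lemma 10, the objective is at most $f^*+O(2^p)$ when $\theta$ is small enough. Each node received $O(|p|)$ cuts.

In the second case, two optimal points lie in the relative interior of the same face of the box and differ in a coordinate from $V$. Let $F$ index the free variables of that face, and let $d$ be the difference of the points. The optimality conditions give $Q_{FF}\preceq0$ and $Q_{FF}d_F=0$, so the segment between the points is optimal.

Let $j$ be the largest index in $V$ with $d_j\ne0$, and scale $d$ so that $d_j=1$. Choose $y^*$ inside the segment with $y_j^*$ rational, and let $e$ be the $j$th unit vector. This is a ridge with $\kappa=-Q_{jj}$. If $k>j$ and $d_k\ne0$, then $Q_{kk}=0$, and semidefiniteness gives $Q_{jk}=0$. Hence $e^\top U^0d=Q_{jj}\ne0$, and Theorem 7 applies. □

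### 5.2 The symmetric RNMDT

The *symmetric* $\mathrm{RNMDT}_p$ uses binary encodings of precision $p$, all pairs $T=[n]^2$, and $U^r=Q^r$. For dense problems it has the same binary variables as RNMDT and fewer than twice as many continuous ones.

Let $s$ be an affine function of the encodings and $\rho$ an affine function of $y$. Let $\langle s,\rho\rangle$ be the affine function obtained by expanding $s\rho$ and replacing each $y_i\varphi_j$ by $\psi_{ij}$. In the first argument, $y_j$ stands for $c_j^\top\varphi_j$, so that $\langle y_j,y_i\rangle=w_{ij}$. If $s$ involves only digits, then $\langle s,\rho\rangle=s\rho$ at every point of the linear relaxation where those digits are binary.

We first record a standard lifting argument.

**Lemma 12** *Let $W,W'$ be disjoint sets of digits and $\pi$ a binary pattern on $W$. Suppose that an affine function $g$ is nonnegative at all points of a node where $W=\pi$ and $W'$ is binary. After at most $2^{|W'|}-1$ split cuts, $g$ is nonnegative wherever $W=\pi$.*

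**Proof** Use induction on $|W'|$, the empty case being trivial. Choose $z\in W'$ and treat the patterns $(\pi,0)$ and $(\pi,1)$ on $W\cup\{z\}$. The $\ell_1$-distance $\Delta$ from $W$ to $\pi$ is affine and nonnegative on the node. For large $M$, the inequality $g+M\Delta\ge0$ holds at all vertices of the faces $z=0$ and $z=1$. It is therefore a split cut. □

The next lemma derives the product inequalities of Sherali and Adams [23] by splits. Its sliding window of digits is related to the critical strips of [6].

**Lemma 13** *Fix a constant $C_0$ and affine functions $\ell,\rho$ of $y$, where $\ell$ has integer coefficients. Suppose that $\ell,\rho\ge-C_02^p$ on a node of the symmetric $\mathrm{RNMDT}_p$. Then split branching and $O(p^2)$ split cuts produce $|p|+2$ nodes, on each of which $\langle\ell,\rho\rangle\ge-O(2^p)$.*

**Proof** Adding $C_02^p$ to $\rho$ changes $\langle\ell,\rho\rangle$ by $O(2^p)$, so assume $\rho\ge0$. Write $\ell=\ell_0+\sum_j\ell_jy_j$, and fix an integer $\Gamma\ge\max\{1,C_0,|\ell_0|,\sum_{j\ge1}|\ell_j|\}$. Define

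$$
b_k=\sum_j\ell_jz_{jk},\qquad s_0=\ell_0,\qquad s_k=2s_{k-1}+b_k.
$$

Then $|b_k|\le\Gamma$ and $|2^k\ell-s_k|\le\Gamma$, so $s_k\ge-2\Gamma$.

We proceed in stages $k=0,\dots,|p|$. Stage $k$ adds cuts and then branches on $s_k\ge\Gamma$, which we call an *exit*, or $s_k\le\Gamma-1$, where we continue. In stage $k$ we therefore have $-2\Gamma\le s_k\le3\Gamma$.

Fix an integer $\nu$ with $2^\nu>5\Gamma$. Let $W_k$ consist of the digits $z_{ji}$ with $\max\{0,k-\nu\}<i\le k$. For a pattern $\pi$ on $W_k$, let $\xi_k(\pi)$ be the integer in $[-2\Gamma,-2\Gamma+2^\nu)$ congruent modulo $2^\nu$ to

$$
2^k\ell_0+\sum_{\max\{0,k-\nu\}<i\le k}2^{k-i}b_i.
$$

The cuts of stage $k$ will enforce

$$
W_k=\pi\quad\Longrightarrow\quad s_k=\xi_k(\pi)\ \text{ and }\ \langle s_k,\rho\rangle=\xi_k(\pi)\rho. \tag{14}
$$

This is trivial for $k=0$. Assume it for $k-1$, and consider a point where $W_k=\pi$ and $W_{k-1}$ is binary. There, $s_k=2\xi_{k-1}+b_k$ is an integer in $[-2\Gamma,3\Gamma]$ with the residue that defines $\xi_k(\pi)$. Hence $s_k=\xi_k(\pi)$. Also $\langle s_k,\rho\rangle=2\xi_{k-1}\rho+b_k\rho=\xi_k(\pi)\rho$. Since the windows have bounded size, Lemma 12 establishes (14) with $O(1)$ cuts.

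At the exit of stage $k$, (14) gives $\langle s_k,\rho\rangle\ge\Gamma\rho$ wherever $W_k$ is binary. For $i>k$, we have $\langle b_i,\rho\rangle\ge-\Gamma\rho$ wherever the digits of $b_i$ are binary. By Lemma 12, $O(|p|)$ cuts make all these inequalities hold throughout the node. The recursion then gives $\langle s_i,\rho\rangle\ge\Gamma\rho$ for all $i\ge k$.

At the last continuing node, (14) and Lemma 12 similarly give $\langle s_{|p|},\rho\rangle\ge-2\Gamma\rho$. In all cases,

$$
\langle\ell,\rho\rangle=2^p\langle s_{|p|},\rho\rangle+\sum_j\ell_j\langle\Delta y_j,\rho\rangle\ge-O(2^p).\qquad\square
$$

The last ingredient is a simplicial certificate of the kind used for copositivity [8, 16].

**Lemma 14** *Let $g$ be a rational quadratic polynomial that is nonnegative on a rational polytope $S$. Then $S$ is a finite union of rational simplices, for each of which there is a polynomial identity $g=\sum_k\ell_k\rho_k$ with rational affine functions $\ell_k,\rho_k$ that are nonnegative on the simplex.*

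**Proof** Let $\hat g$ be the symmetric bi-affine function with $\hat g(y,y)=g(y)$. We show by induction on the dimension that $S$ is a union of rational simplices with $\hat g(u,u')\ge0$ for all vertices $u,u'$ of each simplex. A point poses no difficulty. Otherwise, take a rational minimiser $u$ of $g$ on $S$, which exists by [24]. For $y\in S$,

$$
\hat g(u,y)=g(u)+\tfrac12\nabla g(u)^\top(y-u)\ge0.
$$

It then suffices to join $u$ to the simplices covering the facets that do not contain it.

On the affine hull of such a simplex, $g=\sum_{u,u'}\hat g(u,u')\lambda_u\lambda_{u'}$, where the $\lambda_u$ are barycentric coordinates. Extend these to rational affine functions on $\mathbb R^n$. The difference of the two sides is then a sum of products $\mu\rho$ of rational affine functions, with $\mu$ vanishing on the simplex. Write each as $\mu(\rho+M)+(-\mu)M$ with a large integer $M$. □

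**Theorem 15** *Fix a problem (1) with rational data and linear constraints. There is a constant $C$ such that, for all large $|p|$, the symmetric $\mathrm{RNMDT}_p$ has a split proof of the bound $f^*+C2^p$ of size at most $|p|^C$.*

**Proof** First branch until $x$ is fixed, which creates a constant number of nodes. At a nonempty one, let $S$ be the feasible polytope of $y$. Apply Lemma 14 to $g=f^*-f(x,\cdot)$, which is rational by [24].

Let $\mathcal L$ be a finite set of integer affine functions containing an inequality description of each simplex. For each $\ell\in\mathcal L$, branch on $s_{|p|}\ge0$ or $s_{|p|}\le-1$, with $s_{|p|}$ defined as in Lemma 13. Each resulting node has signs $\chi_\ell$ with $\chi_\ell\ell\ge-O(2^p)$. Put

$$
S_\chi=\{y\in S:\chi_\ell\ell(y)\ge0,\ \forall\ell\in\mathcal L\}.
$$

If $S_\chi$ is empty, Farkas' lemma shows that the node is empty for large $|p|$.

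Otherwise, choose a simplex containing a relative interior point of $S_\chi$. No function in $\mathcal L$ changes sign on $S_\chi$, so this simplex contains all of $S_\chi$. Let $g=\sum_k\ell_k\rho_k$ be its identity. By Farkas' lemma, all $\ell_k$ and $\rho_k$ are at least $-O(2^p)$ on the node.

After clearing denominators, apply Lemma 13 successively to all pairs $(\ell_k,\rho_k)$ and $(\rho_k,\ell_k)$. Their number is constant, so the tree has polynomial size. Since $U^0$ is symmetric, the MILP objective equals

$$
f^*-\tfrac12\sum_k\big(\langle\ell_k,\rho_k\rangle+\langle\rho_k,\ell_k\rangle\big),
$$

which is at most $f^*+O(2^p)$ on every leaf. □

Cuts are essential in Theorem 15, because the argument of Sect. 2.3 applies unchanged to the symmetric relaxation of (3).

## 6 Conclusions

The compactness of disaggregation relaxations does not guarantee short branch-and-cut proofs. Under RNMDT, a concave problem in two variables already requires size exponential in the number of digits, and for box-constrained problems Theorem 11 identifies exactly when this happens.

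For linear constraints, the obstacle can be removed. Folding each symmetric matrix into its upper triangle saves continuous variables, but on problem (3) it turns polynomial proofs into exponential ones. The symmetric relaxation admits polynomial proofs for every fixed rational problem of this kind, which makes it a natural candidate for the subproblems of the *p*-Lagrangian decomposition. With quadratic constraints, Theorem 9 shows that no termwise encoding gives a similar guarantee.

The results are asymptotic. The exponents $1/50$ and $1/62$ have not been optimised, and we have not shown that existing solvers find the short proofs of Sect. 5. It also remains open whether Theorem 9 extends to proofs with cutoff, or to relaxations that include products absent from the problem.
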